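# Metropolis weights for directed graphs: the exact cost of locality, and its removal by one bit of feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an undirected graph, each node can choose its mixing weights from its neighbors' degrees so that decentralized optimization runs in polynomial time. On a digraph, the usual out-degree weights can make the directivity constant and the inverse spectral gap exponential in the number of nodes $n$. We determine how far a better choice can help. If each node chooses its weights from the topology within $r\ge\sqrt n$ hops, the best worst-case product of these two constants is $\exp\Theta(n^2/r^2+\ln n)$. Polynomial constants are therefore attainable exactly when $r=\Omega(n/\sqrt{\ln n})$. In contrast, a one-hop rule that compares the push-sum variables at the two ends of a link, and returns one bit to the sender, keeps these variables in $[1/2,3/2]$. It mixes in polynomial time on every uniformly connected time-varying digraph. With these weights, S-ADDOPT reaches its network-independent rate after polynomially many iterations.

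## I. Introduction

Suppose $n$ nodes minimize the average of their private costs over one-way links. The S-ADDOPT method of Qureshi, Xin, Kar and Khan [1] combines push-sum [2] with stochastic gradient tracking, and asymptotically matches centralized stochastic gradient descent. Its step-size and transient depend on two properties of the weight matrix: the gap $1-\sigma_B$ and a directivity constant $\tau$. With the out-degree weights suggested in [1], both $\tau$ and $(1-\sigma_B)^{-1}$ can be exponential in $n$. On undirected graphs, lazy Metropolis weights [3] give $\tau=1$ and a gap $\Omega(n^{-2})$; see [4]. We ask whether digraphs have a comparable rule.

Most earlier work takes the weights as given. For digraphs that are connected over windows of $Q$ steps, push-sum methods [5], [6] have constants of order $n^{\Theta(nQ)}$. Liang et al. [7] show that repeated gossip makes the dependence on Perron-vector skewness logarithmic, but the inverse gap remains. Recent transient bounds on time-varying networks assume doubly stochastic weights [8].

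Good weights can be designed from the whole graph [9], [10], and weights can be balanced by iterating over a fixed graph [11], [12]. Neither approach is a local rule. Acknowledgement bits are used with push-sum in [13] to handle packet loss. Network coding [14] is fast on dynamic networks, but it needs identifiers and does not produce mixing weights. We know of no earlier trade-off between locality and mixing on digraphs, and of no one-hop weight rule with a polynomial guarantee.

We make four contributions.

1. We find the optimal constants for rules of radius $r\ge\sqrt n$, up to a constant factor in the exponent.
2. We show that the resulting slowdown affects the algorithm itself, for every constant step-size.
3. We give a one-hop feedback rule that mixes in polynomial time on time-varying digraphs.
4. We deduce a polynomial transient time for S-ADDOPT.

Several tools are borrowed. The notion of locality is Linial's [15]. Grids with unique paths and minimal reachability subgraphs are familiar from reachability preservers [16]. Our partition combines ball carving [17] with random local minima [18]. The feedback rule is inspired by back-pressure routing and its exponential potentials [19], [20]. The variance argument follows [21].

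Section II gives the model, Section III the results, and Section IV the proofs. Two supporting arguments are in the appendices.

**Basic Notation:** The letters $c,C$ denote positive absolute constants that may change between lines. We write $a_\pm=\max(\pm a,0)$ and $\bar v=\frac1n\sum_iv^i$. The entry $b_{ij}$ is the weight of the link $j\to i$. A primitive column stochastic $B$ has Perron probability vector $\pi$, with extreme entries $\overline\pi,\underline\pi$ and $h=\overline\pi/\underline\pi$. The number $\sigma_B$ is the norm of $B-\pi\mathbf 1^\top$ induced by $\|v\|^2=\sum_i(v^i)^2/\pi_i$. Equivalently, it is the norm of the transition matrix $P=B^\top$ on mean-zero functions in $L^2(\pi)$.

We use three standard facts about an irreducible chain $P$ with hitting times $T_x$ and eigenvalues $1,\lambda_2,\dots,\lambda_n$ [22].

- **(M1)** For a nonempty set $Z$, $\pi_x=\sum_{z\in Z}\pi_z\,\mathbb E_z[\text{number of visits to }x\text{ before returning to }Z]$, counting time $0$.
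- **(M2)** $\mathbb E_xT_y\le1/(\pi_xP(x,y))$.
- **(M3)** $\sum_j\pi_j\mathbb E_xT_j=\sum_{l\ge2}(1-\lambda_l)^{-1}$ for every $x$.

## II. Problem Formulation

The nodes $1,\dots,n$, with $n\ge2$, seek the minimizer $z^*$ of $\frac1n\sum_if_i$ on $\mathbb R^p$.

**Assumption 1.** The digraphs $\mathcal G_0,\mathcal G_1,\dots$ are deterministic. Each node has a self-loop, at most $\Delta$ other in-neighbors, and at most $\Delta$ other out-neighbors. The union of the graphs over each window $[wQ,(w+1)Q)$ is strongly connected.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and $\ell$-smooth, and $\kappa=\ell/\mu$.

**Assumption 3.** Given the past, the stochastic gradients $\nabla\hat f_i$ are unbiased, independent across nodes, and have variance at most $\sigma^2$.

### A. The algorithm

Let $B_k$ be column stochastic and supported on $\mathcal G_k$, and let $Y_k=\operatorname{diag}(y_k)$. S-ADDOPT is
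$$
\begin{aligned}
x_{k+1}&=B_kx_k-\alpha_kw_k,\qquad y_{k+1}=B_ky_k,\qquad z_{k+1}=Y_{k+1}^{-1}x_{k+1},\\
w_{k+1}&=B_kw_k+\nabla\hat f(z_{k+1})-\nabla\hat f(z_k),
\end{aligned}\tag{1}
$$
with $y_0=\mathbf 1$, $z_0=x_0$ and $w_0=\nabla\hat f(z_0)$. For a fixed $B$, the directivity constant of [1] is
$$
\tau=\sup_k\|Y_k^{-1}\|_2^6\;\sup_k\|Y_k\|_2^2\;h\,\bigl(1+\sqrt h\,\|\mathbf 1-n\pi\|_2\bigr).
$$
Put $K(B)=\tau/(1-\sigma_B)$, with $K(B)=\infty$ if $B$ is not primitive.

### B. Rules of radius $r$

Fix a strongly connected digraph. The *$r$-view* of node $j$ is the labeled subgraph induced by the nodes within $r$ hops of $j$, together with their degrees. Hops may go against the links, which only strengthens our lower bound.

A *rule of radius $r$* computes column $j$ of a fixed matrix $B$ from $j$, its $r$-view, $n$, and a random seed shared by all nodes. The out-degree and Metropolis rules have radius one.

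Let $K^*(n,r)$ be the infimum of the numbers $K$ such that some rule of radius $r$ achieves $K(B)\le K$ with probability at least $0.9$ on each strongly connected $n$-node digraph.

### C. Feedback rules

Fix $\eta>0$. For a link $j\to i$ of $\mathcal G_k$ with $j\ne i$, the *one-bit rule* and the *graded rule* are, respectively,
$$
b_{ij,k}=\begin{cases}\eta,&y_k^i<y_k^j,\\ \eta^2,&\text{otherwise,}\end{cases}
\qquad\qquad
b_{ij,k}=\frac{\eta^2}{\eta+(y_k^i-y_k^j)_+}.\tag{2}
$$
In both cases $b_{jj,k}=1-\sum_{i\ne j}b_{ij,k}$.

The receiver computes $b_{ij,k}$ from the sender's broadcast, and the sender needs only $b_{jj,k}$. Under the one-bit rule it must therefore learn two counts: its out-degree, as in [1], and the number of its out-neighbors with smaller $y$. Under the graded rule it must learn one scalar sum. Neither rule uses identifiers or sends a model vector against a link.

## III. Main Results

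Measure disagreement by
$$
D_k(v)^2=\sum_iy_k^i\,\|v^i/y_k^i-\bar v\|^2 .
$$
Call the weights *$(H,T)$-mixing* if, for all $k,i,v$,
$$
H^{-1}\le y_k^i\le H,\qquad D_{k+T}(B_{k+T-1}\cdots B_kv)\le\tfrac12D_k(v).
$$
It suffices to check this for $p=1$. Two elementary lemmas will be used repeatedly.

**Lemma 1.** Let $z^i=v^i/y_k^i$ and $f_{ij}=b_{ij,k}y_k^j$. Then
$$
D_k(v)^2-D_{k+1}(B_kv)^2=\sum_i\min_a\sum_jf_{ij}(z^j-a)^2\ \ge\ \sum_i\frac{f_{ii}}{y^i_{k+1}}\sum_jf_{ij}(z^j-z^i)^2 .
$$

*Proof.* We have $D_k(v)^2=\sum_{i,j}f_{ij}(z^j)^2-n\bar v^2$, and $B_k$ preserves $\bar v$. This gives the equality. Its $i$-th term equals $\sum_{j<l}f_{ij}f_{il}(z^j-z^l)^2/y_{k+1}^i$. Keep only the pairs that contain $i$. ∎

**Lemma 2.** Let $B$ be fixed and primitive, with positive diagonal.

(a) The weights are $(h,\lceil2h/(1-\sigma_B^2)\rceil)$-mixing, and $h\le\tau\le3nh^{10}$.

(b) If all $b_{ii}\ge b$, and $\sum_{i\in S,j\notin S}b_{ij}\pi_j\ge\phi$ for every nonempty proper subset $S$, then $1-\sigma_B^2\ge b\phi/n$.

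*Proof.* With $\pi$ in place of $y_k$, the least ratio of the drop in Lemma 1 to $\operatorname{Var}_\pi(z)$ is $1-\sigma_B^2$.

(a) The inequalities $\pi/\overline\pi\le y_k\le\pi/\underline\pi$ hold at $k=0$ and are preserved by $B$. They give the bounds on $y_k$ and $\tau$. For fixed $z$, both the drop and $D_k^2$ are increasing and homogeneous in $y_k$. Hence the drop is at least $(1-\sigma_B^2)D_k^2/h$.

(b) Sort the values $z^i$. Each gap between consecutive values is crossed by flow at least $\phi$. The drop is therefore at least $b\phi$ times the sum of squared gaps, and this sum is at least $\operatorname{Var}_\pi(z)/n$. ∎

**Theorem 1.** For all sufficiently large $n$ and $\sqrt n\le r\le n$,
$$
c\Bigl(\frac{n^2}{r^2}+\ln n\Bigr)\ \le\ \ln K^*(n,r)\ \le\ C\Bigl(\frac{n^2}{r^2}+\ln n\Bigr).
$$

Subdividing the links of a bad digraph suggests the exponent $n/r$. The true exponent is its square, because $n/r$ long paths can cross at $(n/r)^2$ nodes, and each crossing must choose which path to favor. The lower bound has the following more detailed form.

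**Theorem 2.** Let $r\ge1$, $m=\lfloor\frac1{20}\min(\sqrt n,n/r)\rfloor\ge1$, and $\varepsilon=m2^{-m^2/3}$. For every rule of radius $r$ there is a strongly connected $n$-node digraph with $\Delta=2$ on which, with probability at least $1/4$, either $B$ is not primitive or all of the following hold.

(a) $1-\sigma_B\le2\varepsilon$.

(b) Two columns of $B^k$ are at $\ell^1$-distance at least $1$ for all $k\le1/(4\varepsilon)$.

(c) Consider (1) with exact gradients, costs $f_i(z)=\frac\nu2(z-a_i)^2$, and $y_k$ replaced by its limit $n\pi$. For every constant step-size $\alpha>0$ there is $\nu\in\{1,2,4\}$ for which this linear iteration has an eigenvalue $\zeta\ne1$ with $|1-\zeta|\le18n\varepsilon$. Suitable $a_i$ and $x_0$ excite this mode in the error $z_k-z^*\mathbf 1$.

**Corollary 1.** A rule of radius $r$ can guarantee $K(B)=n^{O(1)}$ if and only if $r=\Omega(n/\sqrt{\ln n})$. For $r\le\sqrt n$ and $\Delta=2$, the optimum is $2^{\Theta(n)}$, and the out-degree rule attains this order.

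*Proof.* Only the last assertion is not contained in Theorems 1 and 2. Out-degree weights are at least $1/3$, so $h\le3^n$. Apply Lemma 2 with $b=1/3$ and $\phi=\underline\pi/3$. ∎

Reversing all links gives the same statements about $h$ and the gap for row stochastic weights. So digraphs have no Metropolis rule based on topology alone. Reading the variable $y$, which (1) already computes, changes the answer.

**Theorem 3.** Let Assumption 1 hold and let $0<\eta\le\eta_0:=(384\,n\Delta^2Q^2\ln4n)^{-1}$. Both rules in (2) keep $y_k^i\in[1/2,3/2]$ for all $i,k$. They are $(2,T)$-mixing, with
$$
T\le\frac{CQn^2}{\eta^2}\quad\text{(one-bit)},\qquad
T\le CQ\Bigl(\frac{n^2\Delta^2Q^2}{\eta}+\frac1{\eta^2}\Bigr)\quad\text{(graded)}.
$$
At $\eta=\eta_0$ these bounds are $O(n^4\Delta^4Q^5\ln^2n)$ and $O(n^3\Delta^4Q^5\ln n)$.

Only upper bounds on $n,\Delta,Q$ are needed to choose $\eta$, and $\Delta=n$ is always valid.

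The weights must distinguish between receivers. Suppose each sender gives equal shares to its other out-neighbors, with arbitrary self-weights that vary in time. Then mass follows a time change of the simple random walk, and the proof of Theorem 2(b) still gives exponential time on a fixed graph.

**Theorem 4.** Let Assumptions 2 and 3 hold, let the weights be deterministic and $(H,T)$-mixing, and start all nodes at the same point $z^\circ$. Put
$$
k_0=2000\kappa^2H^3T^2,\qquad
\Gamma=\sigma+\ell\|z^\circ-z^*\|+\Bigl(\tfrac1n\textstyle\sum_i\|\nabla f_i(z^\circ)\|^2\Bigr)^{1/2}.
$$
With $\alpha_k=4/(\mu(k_0+k))$,
$$
\frac1n\sum_i\mathbb E\|z_k^i-z^*\|^2\le\frac{32\sigma^2}{n\mu^2(k_0+k)}+\frac{3\Gamma^2k_0^2}{\ell^2(k_0+k)^2}.
$$

For $\sigma>0$, the centralized rate $O(\sigma^2/(n\mu^2k))$ thus holds after $O(n\kappa^2H^6T^4\Gamma^2/\sigma^2)$ iterations. The weights (2) depend only on the graph sequence, so Theorems 3 and 4 make this transient polynomial on every network satisfying Assumption 1.

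## IV. Convergence Analysis

### A. Proof of Theorem 2

**Step 1. The digraphs.** A *gadget* contains an $m\times m$ grid with horizontal links $(a,b)\to(a,b+1)$ and vertical links $(a,b)\to(a+1,b)$. Extend every row and every column, at each end, by a directed path of $r+1$ new nodes. Call these its in-tail and out-tail. Add two nodes $\mathsf s$ and $\mathsf t$.

The *row wiring* joins the far ends of the tails as follows.

- The node $\mathsf s$ feeds the in-tail of row $m$.
- The out-tail of row $a+1$ feeds the in-tail of row $a$.
- The out-tail of row $1$ feeds $\mathsf t$.
- The far ends of the column out-tails are chained into a path ending at $\mathsf s$.
- The far ends of the column in-tails are chained into a path starting at $\mathsf t$.

The *column wiring* exchanges rows and columns.

Take two gadgets and link the node $\mathsf t$ of each to the node $\mathsf s$ of the other. This uses $2(m^2+4m(r+1)+2)\le n$ nodes. Any remaining nodes subdivide one of these two links.

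The four choices of wiring give strongly connected digraphs with $\Delta=2$. Every grid node has the same $r$-view in all four, so fixing the seed fixes the grid weights. We show that, for each seed, one of the four digraphs has the stated property. One digraph then has it with probability at least $1/4$.

In the row wiring, every path from $\mathsf s$ to $\mathsf t$ uses every horizontal link. The same holds for vertical links in the column wiring. If a grid node gives weight zero to one of its two links, one wiring therefore makes $B$ reducible. Assume this does not happen.

**Step 2. Each gadget can be made a trap.** Let $p_{ab}\in(0,1)$ be the probability that the chain $P=B^\top$ moves horizontally when it leaves $(a,b)$. Put
$$
R_a=\prod_bp_{ab},\quad S_b=\prod_a(1-p_{ab}),\quad
X=\frac{S_1^2}{R_1^2\prod_aR_a},\quad X'=\frac{R_1^2}{S_1^2\prod_bS_b}.
$$
Since $p(1-p)\le1/4$, we have $XX'\ge4^{m^2}$. In each gadget, choose the row wiring if $X\ge2^{m^2}$ and the column wiring otherwise. We may assume the resulting $B$ is primitive. By symmetry, it suffices to analyze the row wiring.

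Start the chain at $(a,1)$ and stop it on entering the out-tail of row $a$. Let $N_a$ be the expected number of departures from grid nodes in the first column.

Before it stops, the chain visits no row below $a$ and no column in-tail. It can therefore enter row $a$ only at $(a,1)$. Departures from $(a,1)$ start independent trials, each of which crosses the row with probability $R_a$. Hence $N_a\ge1/R_a$.

For $a<m$, a trial begins with two vertical moves with probability $(1-p_{a1})(1-p_{a+1,1})$. The chain is then beyond row $a+1$. Before the next trial it must return to $(a+1,1)$ and go on to reach the out-tail of row $a+1$. Wald's identity gives
$$
N_a\ge(1-p_{a1})(1-p_{a+1,1})\,N_{a+1}/R_a .
$$
Thus $N_1\ge S_1^2/\prod_aR_a$. Together with $N_1\ge1/R_1$, this gives $N_1^3\ge X\ge2^{m^2}$.

Some node $v$ of the first column is consequently visited at least $1/\varepsilon$ times in expectation before $T_{\mathsf t}$. It follows that
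$$
\varepsilon_v:=\mathbb P_v(\text{hit }\mathsf t\text{ before returning to }v)\le\varepsilon.\tag{3}
$$

**Step 3. Parts (a) and (b).** A gadget can be left only through $\mathsf t$. By (3), the chain started at $v$ leaves within $k$ steps with probability at most $k\varepsilon$. Applying this to both gadgets proves (b).

Now take a gadget of stationary mass at most $1/2$. Let $u(x)=\mathbb P_x(T_v<T_{\mathsf t})$ in that gadget, and $u=0$ elsewhere. Then $u$ is harmonic wherever it is nonzero, except at $v$. Therefore
$$
\pi_v\varepsilon_v=\langle u,(I-P)u\rangle_{L^2(\pi)}\ge(1-\sigma_B)\operatorname{Var}_\pi(u).\tag{4}
$$
Cauchy–Schwarz on the support of $u$ gives $\operatorname{Var}_\pi(u)\ge\frac12\sum_x\pi_xu(x)^2\ge\pi_v/2$. This proves (a).

**Step 4. Part (c).** For $j$ outside this gadget, $\mathbb E_vT_j\ge1/\varepsilon$. By (M3),
$$
\mathcal T:=\sum_{l\ge2}(1-\lambda_l)^{-1}\ge1/(2\varepsilon).
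$$
Write $Y=n\operatorname{diag}(\pi)$, $a=\alpha\nu$, $\delta=\zeta-1$, and $g(\delta)=\prod_{l\ge2}(\zeta-\lambda_l)$. The characteristic polynomial of the iteration on $(x,w)$ is
$$
\chi=\det\bigl[(\zeta I-B)^2+a\delta Y^{-1}\bigr].
$$
Expand it in powers of $a\delta$. The term of order zero is $\delta^2g^2$. The coefficient of $a\delta$ is
$$
\delta^2g^2\operatorname{tr}\bigl[(\zeta I-B)^{-2}Y^{-1}\bigr]=g^2(1+O(\delta^2)),
$$
because $(\zeta I-B)^{-2}=\delta^{-2}\pi\mathbf 1^\top+O(1)$ and $\mathbf 1^\top Y^{-1}\pi=1$. Since $g'(0)/g(0)=\mathcal T$,
$$
\chi=a\,g(0)^2\,\delta\,\bigl[1+(2\mathcal T+a^{-1}+a\Xi)\delta+O(\delta^2)\bigr]
$$
for some $\Xi$ independent of $a$. So $1$ is a simple root, and the other $2n-1$ roots satisfy
$$
\Sigma(\nu):=\sum(1-\zeta)^{-1}=2\mathcal T+(\alpha\nu)^{-1}+\alpha\nu\Xi .
$$
It follows that $5\Sigma(2)-2\Sigma(1)-2\Sigma(4)=2\mathcal T$. For one of these three values, $|\Sigma(\nu)|\ge1/(9\varepsilon)$. Some root then has $|1-\zeta|\le18n\varepsilon$.

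A corresponding eigenvector has $x\ne0$, and the conserved quantity $\mathbf 1^\top(w-\nu Y^{-1}x)=-\nu\sum_ia_i$ vanishes on it. Its real and imaginary parts are thus valid initial states for suitable $a_i$ with $z^*=0$. ∎

### B. Proof of Theorem 1

**Lower bound.** Theorem 2 gives $\ln K^*\ge cn^2/r^2-C$.

On a directed cycle, every link carries the same stationary flow $\phi\le\underline\pi$. Choose an arc of at least $\lfloor n/2\rfloor$ nodes and mass at most $1/2$. The inequality in (4), applied to its indicator, gives $1-\sigma_B\le2/\lfloor n/2\rfloor$. The two bounds together prove the lower estimate.

**Upper bound.** We split the graph into clusters with few boundary nodes. Each cluster then chooses weights that work however the rest of the graph is wired. Call a node a *terminal* if it has a link to or from another cluster, and let $q_j$ be the number of terminals in cluster $j$. Put $M=n/r$.

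**Lemma 3.** For large $n$ and $\sqrt n\le r\le n$, there is a random partition such that each node can compute its cluster, and all links touching it, from its $r$-view and the seed. With probability at least $0.9$,
$$
\sum_jq_j^2\le CM^2,\qquad\sum_jq_j\le CM^{3/2}.\tag{5}
$$

The proof is in Appendix A. If there is only one cluster, declare node $1$ a terminal. By strong connectivity, every node can reach a terminal, and be reached from one, within its cluster. An *excursion* of a chain runs from a terminal to its next visit to a terminal.

**Lemma 4.** A cluster with $q$ terminals carries a transition matrix with the following properties, where $\Lambda=(2^qn)^C$.

(a) If a path in the cluster joins terminals $z\ne z'$ and has no inner terminal, an excursion from $z$ ends at $z'$ with probability at least $2^{-q}$.

(b) From every node, the expected time to the next terminal visit is at most $\Lambda$.

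(c) Every nonterminal node receives at least $1/\Lambda$ expected visits in an excursion from some terminal.

*Proof.* Split each terminal into a source, which keeps its out-links, and a sink, which keeps its in-links. Its self-loop becomes a link from this source to this sink. Delete all other self-loops. There are now $N\le2n$ nodes.

*Choice of exits.* For each strongly connected component other than a sink, choose an inclusion-minimal set of outgoing links through which it can reach all the sinks it could reach before.

Suppose $d$ links are chosen at a component. By minimality, each leads to a sink that the other $d-1$ do not. Following one of them therefore reduces the number of reachable sinks by at least $d-1$. Along any route of chosen links, $\sum(d-1)\le q-1$, and hence
$$
\prod d^{-1}\ge2^{-(q-1)}.\tag{6}
$$
Every sink reachable from a source is reachable by such a route.

*Three flows.* Define the following flows on the links.

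- $F_0$ sends, for each node, one unit from a source through that node to a sink, along two simple paths.
- $F_1$ starts one unit at each source and divides it equally among the chosen exits of each component. It crosses components along simple paths.
- $F_2$ sends, for each link inside a component, one unit around a simple cycle containing that link.

Their throughputs at a node are at most $2N$, $N$ and $N^2$, respectively. Let
$$
L=2^{q+4}N^7,\qquad F=F_0+LF_1+L^2F_2,
$$
and let the chain leave each node with probabilities proportional to $F$. The sum of $F$ over all links is $|F|\le3L^2N^3$.

Inject mass at each source equal to its outflow. By flow conservation, the expected mass crossing each link is then its $F$-value. Every node has throughput at least $1$, which proves (c).

Merging all sources and sinks into one node turns $F$ into a circulation. Every node reaches the merged node along links of flow at least $1$. By (M2), its hitting time is at most $N|F|$. This proves (b).

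*Exit probabilities.* Fix a root in a component with at least two nodes. By (M2), the chain defined by $F_2$ hits the root in expected time at most $N^4$. The chain defined by $F$ can be coupled with it so that each step differs with probability at most $3N/L$. The exit distributions from any two nodes of the component therefore differ by at most $6N^5/L$ in total variation.

A component is never re-entered. Thus a mixture of these exit distributions is exactly the normalized outflow of $F$. For a one-node component, the exit distribution equals that normalized outflow.

If the component lies on a route from a source, its $F_1$-outflow is at least $2^{-q}$, by (6). Its $F_0$-outflow is at most $N$. From any entry node, each chosen exit is then taken with probability at least
$$
\frac1d\Bigl(1-\frac{2^qN}{L}\Bigr)-\frac{6N^5}{L}\ \ge\ \frac1d\Bigl(1-\frac1{2N}\Bigr).
$$
Multiply over at most $N$ components and use (6). This proves (a). ∎

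We now define a chain $P_0$ on the whole graph. A nonterminal follows Lemma 4. A terminal follows Lemma 4 with probability $1/2$. Otherwise it chooses uniformly among itself and its out-neighbors in other clusters. Set $B=(I+P_0^\top)/2$. Breaking all ties by labels makes this a rule of radius $r$.

Assume (5). Let $Z$ be the set of terminals, and let $\Lambda\le n^Ce^{CM}$ be the largest constant from Lemma 4.

Any two terminals are joined by a simple path. Consecutive terminals on it are joined either by a link between clusters or by a segment inside a cluster. At most $q_j$ segments lie in cluster $j$. The chain, observed at terminals, therefore follows this sequence of terminals with probability at least
$$
\xi=(2|Z|)^{-|Z|}\,2^{-\sum_jq_j(q_j+1)}\ge e^{-CM^2}.
$$
Hence every terminal is hit from anywhere in expected time at most $t^*=\Lambda(1+|Z|/\xi)$. By Lemma 4(c), the chain is irreducible.

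By (M1), each terminal has $\pi_z\ge1/(1+t^*)$. Applying (M1) to $Z$ and using Lemma 4(c) gives
$$
\underline\pi\ge\frac1{2\Lambda(1+t^*)}.
$$

Given a cut, let $S$ be the side that omits a fixed terminal. By (M1) applied to $S^c$, the stationary flow of $P_0$ into $S$ is at least $\pi(S)/t^*$. The flow out of $S$ is the same. Lemma 2 applies with $b=1/2$ and $\phi=\underline\pi/(2t^*)$, and gives $K(B)\le n^Ce^{CM^2}$. ∎

### C. Proof of Theorem 3

Put $\theta=4\ln4n$, $\gamma=2\eta\Delta Q$, and $\psi(t)=\cosh(\theta(t-1))$. The bound on $\eta$ gives
$$
\gamma\le\tfrac14,\qquad\theta\gamma\le\tfrac12,\qquad6\theta^2\gamma^2\le\frac{\eta\theta}{4n}.\tag{7}
$$

**Step 1. The push-sum variables stay bounded.** Let $y$ be their value at the start of a window, and let $\Psi=\sum_i\psi(y^i)$. We prove by induction that $\Psi\le2n$. Initially $\Psi=n$.

If $\Psi\le2n$, then $|y^i-1|\le1/4$ for all $i$. One step changes a coordinate by at most $2\eta\Delta$. Throughout the window, each coordinate therefore stays within $\gamma$ of its starting value, and in $[1/2,3/2]$.

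Let $e$ range over the occurrences of links $j\to i$, $j\ne i$, in the window. Let $f_e$ be the mass $b_{ij,k}y_k^j$ carried by $e$, and put
$$
u_e=y^i-y^j,\qquad a_e=|\psi'(y^i)-\psi'(y^j)|,\qquad\psi_e=\psi(y^i)+\psi(y^j).
$$
Since $\psi''=\theta^2\psi$,
$$
\theta^2|u_e|\le a_e\le\theta^2|u_e|\psi_e.
$$
Also $\sum_e\psi_e\le2\Delta Q\Psi=\gamma\Psi/\eta$.

Both rules satisfy $b_{ij,k}\le\eta$ and $b_{ij,k}(y_k^i-y_k^j)_+\le\eta^2$. There are three cases.

- If $u_e\ge0$, then $f_eu_e\le2(\eta^2+2\eta\gamma)\le5\eta\gamma$. So $f_ea_e\le5\eta\gamma\theta^2\psi_e$.
- If $u_e<-2\gamma$, the link has weight $\eta$. So $f_e\ge\eta/2$.
- If $-2\gamma\le u_e<0$, then $\eta a_e/2\le\eta\gamma\theta^2\psi_e$.

Let $\Psi^+$ be the potential at the end of the window. Taylor's formula gives
$$
\Psi^+-\Psi\le\sum_ef_e\bigl(\psi'(y^i)-\psi'(y^j)\bigr)+\theta^2\gamma^2\Psi .
$$
With $A=\sum_{u_e<0}a_e$, the three cases imply
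$$
\Psi^+\le(1+6\theta^2\gamma^2)\Psi-\tfrac\eta2A.\tag{8}
$$

The union graph has a path from a node with largest $y$ to one with smallest $y$, and $\min y\le1\le\max y$. Summing along this path,
$$
A\ge\psi'(\max y)-\psi'(\min y)\ge\theta\sinh\bigl(\theta\|y-\mathbf 1\|_\infty\bigr)\ge\theta(\Psi/n-1).
$$
By (7) and (8), $\Psi^+\le(1-\frac{\eta\theta}{4n})\Psi+\frac{\eta\theta}2\le2n$. This completes the induction.

**Step 2. Paths carry enough mass.** We find, for each window, a number $R\ge nQ$ with this property: any two nodes are joined, in at least one direction, by a simple path of link occurrences with $\sum_e1/f_e\le R$.

For the one-bit rule, $f_e\ge\eta^2/2$, so we take $R=2n/\eta^2$.

For the graded rule, put $U=\sum_e(u_e)_-\le A/\theta^2$. Choose a path from the node with larger $y$ to the other node. Its total ascent is at most its total descent, which is at most $U$. Since $1/f_e\le2(3\gamma+(u_e)_+)/\eta^2$, we take
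$$
R=2(3n\gamma+U)/\eta^2.
$$
Sum (8) over any $N\ge\eta^{-2}$ consecutive windows, and use $n\le\Psi\le2n$. The average of $U$ over these windows is at most
$$
\frac{2n}{\eta\theta^2N}+\frac{24n\gamma^2}\eta\le97\,n\eta\Delta^2Q^2 .
$$
Hence the average $\bar R$ of $R$ is at most $206\,n\Delta^2Q^2/\eta$.

**Step 3. Contraction.** Let $v_{k+1}=B_kv_k$ and $z_k=Y_k^{-1}v_k$. Let $V$ and $V^+$ be the values of $D_k(v_k)^2$ at the start and end of a window. Put
$$
E=\sum_ef_e(z_k^i-z_k^j)^2,
$$
where $k$ is the time at which $e$ occurs. Since $b_{ii,k}y_k^i/y_{k+1}^i\ge1/2$, Lemma 1 gives $V-V^+\ge E/2$.

Each $z_{k+1}^i$ is a convex combination of the $z_k^j$. Jensen's inequality gives $\sum_{k,i}(z_{k+1}^i-z_k^i)^2\le2E$ over the window. Consequently $\sum_{k,i}|z_{k+1}^i-z_k^i|\le\sqrt{2nQE}$.

Apply Step 2 to the nodes with largest and smallest $z$ at the start of the window. Cauchy–Schwarz along that path gives
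$$
\max z-\min z\le\sqrt{RE}+2\sqrt{2nQE}\le4\sqrt{RE}.
$$
Thus $V\le16nRE\le32nR(V-V^+)$.

Over $N$ windows we have $\sum1/R\ge N/\bar R$, so $V$ is multiplied by at most $\exp(-N/(32n\bar R))$. Taking $N\ge\max(\eta^{-2},64n\bar R)$ halves $D_k$. An arbitrary starting time costs one further window. Substituting the bounds from Step 2 proves the theorem. ∎

Theorem 4 is proved in Appendix B.

## V. Conclusions

Fixed weights chosen from local topology cannot remove the exponential cost of one-way links. The best possible exponent is $\Theta(n^2/r^2+\ln n)$ for $r\ge\sqrt n$. Weights that respond to the push-sum variable do remove this cost, even when the graph changes at every step, at the price of one returned bit per link per iteration.

Two quantitative questions remain. For $r<\sqrt n$ and unbounded degrees, we place $\ln K^*$ only between $cn$ and the out-degree rule's $Cn\ln n$. We also do not know the best exponents in Theorems 3 and 4. In particular, we do not know whether a one-hop feedback rule can match the $O(n^2)$ time of undirected Metropolis weights.

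## Appendix A: Proof of Lemma 3

**Construction.** Ignore link directions. Fix a large absolute integer $C_1$, and then a larger constant $C_0$. Let $r_0$ be the largest power of $32$ not exceeding $r/C_0$, and put
$$
r_j=r_0\,32^{-j},\qquad v_j=n\,32^{-4j}.
$$
Let $J$ be the least index with $v_{J+1}\le r_J$. For large $n$ we have $r_0^4\ge n$, so $r_J$ is a positive integer. Minimality gives $32^{3J}\le n/r_0\le CM$.

Phase $j=0,\dots,J$ has $C_1(j+1)$ rounds. Distances and balls are always taken in the graph induced by the currently unassigned nodes. One round proceeds as follows.

1. Each unassigned node draws a fresh uniform number from the seed.
2. A node becomes a center if its number is the least within distance $6r_j$. The radius-$3r_j$ balls around the centers are then disjoint.
3. Each center chooses an integer $d\in[2r_j,3r_j)$ that minimizes the number of nodes at distance $d$ or $d+1$, and *marks* those nodes.
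4. Its ball of radius $d$ becomes a cluster.

By averaging over $d$, a center marks at most a fraction $2/r_j$ of its radius-$3r_j$ ball.

After phase $J$, each remaining component with at most $r_J$ nodes becomes a cluster. Any other remaining nodes become singletons.

A round uses information from distance $O(r_j)$, and clusters have diameter at most $6r_0$. The total radius needed is $O(C_1\sum_j(j+1)r_j)$, which is at most $r$ when $C_0$ is large.

**The remaining balls shrink.** Let $\mathcal A_j$ be the event that, after phase $j$, every ball of radius $r_j$ has at most $v_{j+1}$ nodes. Condition on a history in which the earlier events hold. Throughout phase $j$, balls of radius $32r_j$ then have at most $v_j$ nodes. For $j=0$ this is automatic.

Call a node *heavy* if its radius-$2r_j$ ball has more than $v_{j+1}$ nodes. A heavy node is assigned whenever the least number in its radius-$8r_j$ ball lies within distance $2r_j$. This has probability at least $32^{-4}$ in each round.

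Balls only shrink, so a node that is heavy at the end was heavy throughout. For large $C_1$, the expected number of surviving heavy nodes is at most
$$
n(1-32^{-4})^{C_1(j+1)}\le2^{-j}v_{j+1}/20.
$$
If $\mathcal A_j$ fails, all nodes of the offending ball are heavy. By Markov's inequality, this has probability at most $2^{-j}/20$. Hence all the $\mathcal A_j$ hold with probability at least $0.9$. Assume they do. Since $v_{J+1}\le r_J$, every final component has at most $r_J$ nodes.

**Counting terminals.** Both ends of a link between clusters were marked when the earlier cluster was formed. It therefore suffices to count marks.

A round of phase $j$ marks at most $2n/r_j$ nodes. Consider a cluster containing some of them. It is formed in this round or later, so its diameter in the current graph is at most $6r_j$. The disjoint radius-$3r_j$ balls that meet it all lie within distance $12r_j$ of one node. They have at most $v_j$ nodes in total. The cluster thus receives at most $2v_j/r_j$ marks in this round.

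The vector of this round's mark counts, indexed by clusters, therefore has Euclidean norm at most
$$
2\sqrt{nv_j}/r_j=2\cdot32^{-j}\,n/r_0 .
$$
Summing over rounds gives $(\sum q_j^2)^{1/2}\le CM$. The total number of marks is at most $C(J+1)32^JM\le CM^{3/2}$. ∎

## Appendix B: Proof of Theorem 4

We use the three errors studied in [1], measured in a seminorm adapted to changing weights:
$$
\widetilde D_k(v)=\sup_{l\ge0}2^{l/T}D_{k+l}(B_{k+l-1}\cdots B_kv).
$$
Lemma 1 and the mixing property give
$$
D_k\le\widetilde D_k\le2D_k\le2\sqrt H\,\|\cdot\|_2,\qquad
\widetilde D_{k+1}(B_kv)\le\bigl(1-\tfrac1{2T}\bigr)\widetilde D_k(v).
$$
Define
$$
X_k^2=\tfrac1n\mathbb E\widetilde D_k(x_k)^2,\qquad
W_k^2=\tfrac1n\mathbb E\widetilde D_k(w_k)^2,\qquad
P_k^2=\mathbb E\|\bar x_k-z^*\|^2,
$$
and write $|v|=(\mathbb E\|v\|_2^2/n)^{1/2}$. Then $|z_k-\mathbf 1\bar x_k|\le\sqrt HX_k$.

Column stochasticity makes $\bar w_k$ the average of the current stochastic gradients. Its root mean square is therefore at most
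$$
G_k=\sigma+\ell P_k+\ell\sqrt HX_k.
$$
Also $|w_k|\le\sqrt H(W_k+G_k)$ and $|z_{k+1}-z_k|\le\sqrt H(X_{k+1}+X_k)+\alpha_kG_k$. From (1),
$$
\begin{aligned}
X_{k+1}&\le\bigl(1-\tfrac1{2T}\bigr)X_k+2H\alpha_k(W_k+G_k),\\
W_{k+1}&\le\bigl(1-\tfrac1{2T}\bigr)W_k+2\sqrt H\bigl(2\sigma+\ell\sqrt H(X_{k+1}+X_k)+\ell\alpha_kG_k\bigr),\\
P_{k+1}^2&\le(1-\alpha_k\mu)P_k^2+\alpha_k\mu\kappa^2HX_k^2+\alpha_k^2\sigma^2/n .
\end{aligned}\tag{9}
$$
For the last line, an exact gradient step contracts by $1-\alpha_k\mu$. The gradient bias has root mean square at most $\ell\sqrt HX_k$, and convexity of the square combines these two terms. The averaged noise is conditionally centered, with variance at most $\sigma^2/n$.

We claim that, for all $k$,
$$
X_k\le248H^2T^2\alpha_k\Gamma,\qquad W_k\le28HT\Gamma,\qquad\ell P_k\le\Gamma.\tag{10}
$$
These bounds hold at $k=0$. Assume them at $k$, and put $t=k_0+k$. Since $\ell\alpha_0=(500\kappa H^3T^2)^{-1}$,
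$$
\ell\sqrt HX_k\le\frac{\Gamma k_0}{2\kappa t},\qquad G_k\le3\Gamma.\tag{11}
$$
The first line of (9) gives $X_{k+1}\le(1-\frac1{4T})248H^2T^2\alpha_k\Gamma$, and $(1-\frac1{4T})\alpha_k\le\alpha_{k+1}$. The second line then gives $W_{k+1}\le(1-\frac1{2T})28HT\Gamma+12H\Gamma\le28HT\Gamma$. The third gives $\ell^2P_{k+1}^2\le(1-\alpha_k\mu/2)\Gamma^2$. This proves (10).

Finally, put $a=16\sigma^2/(n\mu^2)$ and $b=\Gamma^2k_0^2/\ell^2$. By (9) and (11),
$$
P_{k+1}^2\le(1-4/t)P_k^2+a/t^2+b/t^3 .
$$
Induction gives $P_k^2\le a/t+b/t^2$. The mean squared error is at most $2P_k^2+2HX_k^2\le2a/t+3b/t^2$. ∎
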